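# Multistage Uncertain Linear Programs: Nearly Optimal Extended Affinely Adjustable Robust Counterparts for Symmetric Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

We study how to reparameterize the primitive uncertainties of a multistage uncertain linear program with fixed recourse before applying affine decision rules. The uncertainty set is any origin-symmetric convex body in $\mathbb R^N$ whose coordinates are revealed in a fixed order, and approximation is measured by dilating this set. We introduce the path-splitting counterpart, a second-order conic program, and prove that it is nearly optimal for every such set. If $K$ arbitrary basis functions, fixed in advance, guarantee a factor $\rho$ on all instances of size polynomial in $K$ and $N$, then a path-splitting counterpart of size polynomial in $K$, $N$, and $r$ guarantees $O(\rho\log(KN)\log r)$ on all instances with $r$ constraints. The factor $O(\sqrt{N\log N}\log r)$ is always attainable at polynomial size, whatever the number of stages. The exponent $1/2$ cannot be improved on boxes or balls. The positive results are existence theorems: we do not claim that the reparameterization can be computed efficiently.

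*Subject classifications:* programming: robust, multistage; decision rules.

## 1. Introduction

Many planning problems require a sequence of decisions while uncertain data are gradually revealed. The adjustable robust counterpart (ARC) of Ben-Tal et al. (2004) asks for a policy that is feasible for all data in an uncertainty set. Because the ARC is intractable, they proposed restricting policies to be affine in the primitive uncertainties.

Chen and Zhang (2009) showed that affine rules become much stronger after a reparameterization. Their *extended affinely adjustable robust counterpart* (EAARC) lets the recourse depend affinely on auxiliary variables, such as the positive and negative parts of the data. Richer families followed, including polynomial rules (Bertsimas, Iancu, and Parrilo 2011) and piecewise linear liftings (Georghiou et al. 2015). The exact counterparts of such families are generally intractable, and a tractable relaxation can forfeit their entire advantage (Thomä, Schiffer, and Wiesemann 2024). Chen and Zhang ended with two questions. How should the extension be chosen? And can a tractable EAARC approximate the ARC within a given constant?

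The principal a priori guarantees concern nonnegative right-hand-side uncertainty. See Bertsimas and Goyal (2012) and Ben-Tal et al. (2020) for two stages, and Bertsimas, Goyal, and Sun (2011) for structured multistage sets. Thomä, Walther, and Schiffer (2023) obtain a cost ratio $O(\sqrt N)$ for general multistage sets in this class. Their argument replaces the data by larger data, which is not possible when uncertain quantities enter equations or constraints of both signs.

The goal of this paper is to determine, up to logarithmic factors, the best guarantee that a reparameterization can give for each symmetric convex uncertainty set. We allow arbitrary fixed recourse and any number of stages. A factor $\rho$ means that the counterpart accepts every first-stage decision that is feasible for the ARC over the $\rho$-fold dilated set. We prove three results.

- **One conic form suffices (Theorem 1).** Take any basis functions chosen from the uncertainty set alone, whether or not their counterpart is tractable. A generalization of splitting, which we call *path splitting*, matches their worst-case factor up to two logarithms and a polynomial increase in size.
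- **A guarantee independent of the number of stages (Theorem 2).** For $r$ constraints, path splitting attains $O(\sqrt{N\log N}\log r)$ at polynomial size.
- **No constant factor in general (Theorem 3).** On boxes and balls, no lifting of polynomial dimension improves the exponent $1/2$, even if it is tailored to the instance.

For two stages, a factor $O(\sqrt N)$ follows by approximating the uncertainty set by a polytope with few vertices (Barvinok 2014) and using convex multipliers as auxiliary variables (Chen and Zhang 2009, Theorem 1; Ben-Ameur et al. 2018). Those multipliers depend on future data. This is a real obstacle: Example 2 gives a set for which a small EAARC is exact with two stages, while with three stages every lifting of polynomial dimension has factor $\Omega(N^{1/2-\epsilon})$. We therefore replace vertices by martingales in the uncertainty set.

Several tools are borrowed. Forecast revisions appear in Heath and Jackson (1994), and our determinant estimate is of the type used by Lai and Wei (1982). Lemma 5 is a form of the inequalities of Doob and Davis (1970). The stopping times in §4 follow the atomic decomposition of martingales (Herz 1974). The sums in §5 resemble the martingale penalties of Brown et al. (2010). In §6, the passage from low rank to low degree is in the spirit of Sherstov (2011); bounded independence and noise are also combined, for extended formulations, by Pelleriti and Pokutta (2026).

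As in Chen and Zhang, *tractable* means that the extended uncertainty set has a conic description of polynomial size. Our sets do not depend on the instance, but we give no polynomial-time method for finding them or for evaluating their auxiliary variables.

In §2, we give the model and the main theorems. In §3, we introduce a geometric constant of the uncertainty set. We show in §4 that it bounds the factor of a path-splitting EAARC from above, and in §5 that it bounds the factor of arbitrary decision rules from below. We treat boxes and balls in §6 and conclude in §7.

## 2. Multistage Extended Affinely Adjustable Robust Counterpart

Let $N\ge2$, and let $\Gamma=-\Gamma\subset\mathbb R^N$ be compact and convex with nonempty interior. An *instance* consists of $r$ constraints

$$m(x)+M(x)z+By\le0, \tag{1}$$

where $m$ and $M$ are affine in the first-stage decision $x$. Each recourse variable has a *stage* in $\{0,\dots,N\}$. A *policy* is a map $y(z)$ in which variables of stage $t$ depend only on $z_{\le t}=(z_1,\dots,z_t)$. Several coordinates may be revealed between successive decisions. In a two-stage problem, all recourse variables have stage $N$.

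Let $X_0(\Gamma)$ be the set of $x$ for which some policy satisfies (1) on $\Gamma$.

An *extended uncertainty set* is a closed convex set $\Lambda$ of pairs $(z,u)$, with a stage for each auxiliary variable. We require a *lifting* $u(z)$ such that $(z,u(z))\in\Lambda$ for all $z\in\Gamma$, and whose components of stage $t$ depend only on $z_{\le t}$. The coordinate $z_t$ has stage $t$.

We write $x\in X_{\rm EAARC}(\Lambda)$ if (1) holds on all of $\Lambda$ for an affine rule $y(z,u)$ in which no recourse variable uses a variable of a later stage. We say that $\Lambda$ has *factor $\rho\ge1$ for $r$ constraints* if every instance with at most $r$ constraints satisfies

$$X_0(\rho\Gamma)\subseteq X_{\rm EAARC}(\Lambda)\subseteq X_0(\Gamma). \tag{2}$$

The second inclusion is automatic. If $m$ is constant and $M$ is linear, then (2) is exactly the relation $X_{\rm EAARC}\subseteq X_0\subseteq\rho X_{\rm EAARC}$ of Chen and Zhang. We dilate $\Gamma$ because, for general instances, the feasible sets can be cones, which are unchanged by dilation.

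Our benchmark is an arbitrary linear space $\Phi$ of real functions on $\Gamma$. Let $X_\Phi$ be the set of $x$ that admit a feasible policy with all components in $\Phi$. Define the factor of $\Phi$ by (2), with $X_\Phi$ in the middle. No tractability is required of $\Phi$. Any EAARC with $K$ auxiliary variables yields a space of dimension at most $K+N+1$ with the same factor.

Let $V_t=\{d\in\mathbb R^N:d_1=\dots=d_{t-1}=0\}$, and let $e^t$ be the $t$th unit vector. A *path-splitting set* is specified by a budget $\Omega$ and two kinds of objects:

- vectors $c^k$, each assigned a stage $t$ with $c^k\in V_t$;
- *bundles* $g$, each with a starting stage $\tau(g)$ and $n$ paths $(d^{gi}_t)_{t>\tau(g)}$, where $d_t^{gi}\in V_t$.

The set is defined by

$$\begin{aligned}
&z=\sum_k(v_k^+-v_k^-)c^k+\sum_g\frac1n\sum_{i=1}^n\sum_{t>\tau(g)}u_{git}\,d_t^{gi},\\
&v^\pm\ge0,\qquad \|(u_{git})_t\|_2\le a_g\ \ \forall g,i,\qquad \sum_k(v_k^++v_k^-)+\sum_ga_g\le\Omega .
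\end{aligned} \tag{3}$$

Here $v_k^\pm$ has the stage of $c^k$, $a_g$ has stage $\tau(g)$, and $u_{git}$ has stage $t$.

After eliminating $z$, an affine constraint has a constant term $b_0$ and coefficients $b_k^\pm$, $b_g$, and $b_{git}$. It holds on (3) if and only if

$$b_0+\Omega\max\Big\{0,\ \max_{k,\pm} b_k^\pm,\ \max_g\Big(b_g+\sum_i\|(b_{git})_t\|_2\Big)\Big\}\le0.$$

Thus the EAARC is a second-order conic program.

EXAMPLE 1. Take no bundles and $c^t=e^t$. With $\Omega=1$, (3) is the splitting of Chen and Zhang for the $\ell_1$ ball. Now let $B_2$ be the Euclidean unit ball and suppose that $B_2\subseteq\Gamma\subseteq\sqrt NB_2$. Then $\Omega=N$ gives factor $N$, by taking convex combinations of the decisions $y(0)$ and $y(\pm Ne^t)$. Bundles improve on this by charging a Euclidean norm across stages in place of a sum.

THEOREM 1. *There is an absolute constant $C$ with the following property. Suppose that a space $\Phi$ of dimension $K$ has factor $\rho$ for $(KN)^C$ constraints. Then, for every $r\ge2$, some path-splitting set with at most $(KNr)^C$ variables has factor $C\rho\ln(KN)\ln r$ for $r$ constraints.*

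THEOREM 2. *For every origin-symmetric convex body $\Gamma$ and every $r\ge2$, some path-splitting set with at most $(Nr)^C$ variables has factor $C\sqrt{N\ln N}\,\ln r$ for $r$ constraints. Here $C$ is an absolute constant.*

THEOREM 3. *Let $\epsilon>0$ and $[-1,1]^N\subseteq\Gamma\subseteq\sqrt NB_2$. There is a two-stage instance with $N^{O(1+1/\epsilon)}$ constraints, $m$ constant, and $M$ linear, such that every $K$-dimensional space $\Phi$ with $X_0(\Gamma)\subseteq\rho X_\Phi$ satisfies*

$$\rho\ge c_\epsilon N^{1/2-\epsilon}/\ln(2K).$$

*Here $c_\epsilon>0$ depends only on $\epsilon$.*

For a convex body that satisfies only $-\Gamma\subseteq\mu\Gamma$, Theorem 2 can be applied to $\operatorname{conv}(\Gamma\cup-\Gamma)$. The factor is then multiplied by $\mu$.

## 3. The Splitting Constant

By the theorem of John (1948), $\Gamma$ lies between a centered ellipsoid and its $\sqrt N$-fold dilate. By Cholesky factorization, that ellipsoid is the image of $B_2$ under a lower triangular matrix. Such a change of coordinates preserves the information at each stage and the spaces $V_t$. In §§3–5 we may therefore assume

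$$B_2\subseteq\Gamma\subseteq\sqrt NB_2 .$$

Let $S=\Gamma\cap(2N)^{-1}\mathbb Z^N$, so that $\ln|S|=O(N\ln N)$. For $z\in\Gamma$, obtain $\bar z$ by rounding each coordinate of $z/2$ toward zero on this grid. Then

$$\|z-2\bar z\|_1\le1,\qquad \bar z\in S. \tag{4}$$

A *martingale in $\Gamma$* consists of a finite probability space, a filtration $(\mathcal F_t)_{t=0}^N$ with $\mathcal F_0$ trivial, and $\mathcal F_t$-measurable vectors $d_t\in V_t$ such that

$$\mathbb E[d_t\mid\mathcal F_{t-1}]=0,\qquad \textstyle\sum_td_t\in\Gamma .$$

Its partial sums lie in $\Gamma$, so sums over intervals of stages lie in $2\Gamma$.

Every distribution $\nu$ on $S$ gives such a martingale. For $z\in S$ and $t\ge1$, let the forecast $f_t(z)$ be the $\nu$-conditional mean given $z_{\le t}$. For histories of probability zero, use the uniform distribution on $S$ instead. Put $f_0=0$. The *forecast revisions* $w_t=f_t-f_{t-1}$ lie in $V_t\cap2\Gamma$ and sum to $z$. Draw $s\sim\nu$ and an independent uniform sign $\varepsilon$, revealed at stage 1. Then $d_t=\varepsilon w_t(s)$ is a martingale in $\Gamma$, which we call the *forecast martingale* of $\nu$.

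An *$H$-scheme* is a martingale in $\Gamma$ together with weights $\xi_t(z,\omega)\in[-H,H]$ for $z\in S$. The weight $\xi_t$ must be $\mathcal F_t$-measurable in $\omega$ and depend on $z$ only through $z_{\le t}$. Define

$$\operatorname{cost}(z)=\mathbb E\|\xi(z)\|_2+\Big\|z-\mathbb E\sum_t\xi_t(z)d_t\Big\|_1,
\qquad
\kappa_H=\inf_{H\text{-schemes}}\ \max_{z\in S}\operatorname{cost}(z).$$

We call $\kappa_H$ the *splitting constant*. It is nonincreasing in $H$.

LEMMA 4. *There are a distribution $\nu$ on $S$ and a map $\theta:S\to[-1,1]^N$ such that every $H$-scheme satisfies*

$$\kappa_H\le\mathbb E\Big[\theta(z)'z+\|\xi(z)\|_2-\sum_t\xi_t(z)\,\theta(z)'d_t\Big]\le\mathbb E_\nu\operatorname{cost}(z), \tag{5}$$

*where $z\sim\nu$ is independent of $\omega$.*

PROOF. Associate with a scheme the numbers $A(z)=\mathbb E\|\xi(z)\|_2$ and the vectors $g(z)=\mathbb E\sum_t\xi_t(z)d_t$. The attainable pairs $(A,g)$ form a convex set, because we can choose between two schemes at random and reveal the choice at stage 1.

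The quantity $\max_z\operatorname{cost}(z)$ is the maximum of

$$\sum_z\big[\nu(z)A(z)+\eta(z)'(z-g(z))\big]$$

over distributions $\nu$ and maps $\eta$ with $\|\eta(z)\|_\infty\le\nu(z)$. These pairs form a compact convex set, and the expression is biaffine. The minimax theorem (Sion 1958) therefore lets us exchange the infimum and the maximum. Take an optimal pair and set $\theta=\eta/\nu$ on the support of $\nu$, and zero elsewhere. $\square$

Write $L(\delta)=\sqrt2\,(1+\ln(1+1/\delta))$.

LEMMA 5. *If $(Y_t)$ is a martingale with values in $[0,1]$ and $Y_0$ is constant, then for every $\delta>0$,*

$$\mathbb E\Big(\sum_t(Y_t-Y_{t-1})^2\Big)^{1/2}\le L(\delta)(Y_0+\delta).$$

PROOF. Put $Z_t=Y_t+\delta$, $Z^*=\max_tZ_t$, and $\ell=\ln(1+1/\delta)$. Integrating Doob's inequality $\mathbb P(Z^*\ge v)\le Z_0/v$ gives $\mathbb EZ^*\le Z_0(1+\ell)$.

For $\phi(v)=v\ln v$, Taylor's formula gives

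$$\phi(Z_t)-\phi(Z_{t-1})-\phi'(Z_{t-1})(Z_t-Z_{t-1})\ge\frac{(Z_t-Z_{t-1})^2}{2Z^*}.$$

Summing and taking expectations,

$$\mathbb E\frac{\sum_t(Z_t-Z_{t-1})^2}{Z^*}\le2\,\mathbb E[Z_N\ln(Z_N/Z_0)]\le2Z_0\ell .$$

The Cauchy–Schwarz inequality completes the proof. $\square$

THEOREM 6. *If $H\ge4N^3$, then $\kappa_H\le\sqrt{2N\ln(N+1)}$.*

PROOF. Take $\nu$ from Lemma 4, with its revisions $w_t$ and forecast martingale $d_t$. The idea is to spread each revision over all remaining stages. Set

$$Q_t=\mathbb E\,d_td_t',\qquad P_t=\frac IN+\sum_{\tau\ge t}Q_\tau,\qquad b_t(z)=\sum_{\tau\le t}P_\tau^{-1}w_\tau(z),$$

and let $\xi_t(z)=b_t(z)'d_t$. Because $\|P_\tau^{-1}\|\le N$ and $\|w_\tau\|_2\le2\sqrt N$, we have $|\xi_t|\le4N^3$. Moreover,

$$\mathbb E\sum_t\xi_t(z)d_t=\sum_tQ_tb_t=\sum_\tau(P_\tau-I/N)P_\tau^{-1}w_\tau=z-b_N/N.$$

Hence

$$\operatorname{cost}(z)^2\le2\Big(\sum_tb_t'Q_tb_t+\|b_N\|_2^2/N\Big).$$

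Under $\nu$, the matrix $\mathbb E\,w_\tau w_t'$ is zero for $\tau\ne t$ and equals $Q_t$ for $\tau=t$. The expression in parentheses therefore has expectation $\sum_t\operatorname{tr}(P_t^{-1}Q_t)$.

Apply $1-v\le-\ln v$ to the eigenvalues of $P_t^{-1}P_{t+1}$, where $P_{N+1}=I/N$. With the arithmetic–geometric mean inequality, this gives

$$\sum_t\operatorname{tr}(P_t^{-1}Q_t)\le\ln\frac{\det P_1}{\det P_{N+1}}\le N\ln\operatorname{tr}P_1 .$$

Finally, $\operatorname{tr}P_1=1+\mathbb E_\nu\|z\|_2^2\le N+1$. The claim follows from (5). $\square$

## 4. The Path-Splitting EAARC

A scheme may have exponentially many outcomes, so we sample its paths. The sampled paths need not form a martingale. The next lemma preserves the one property that we need, for all instances at once.

Let $(d_t)$ be a random path on a finite probability space, with $d_t\in V_t\cap2\Gamma$. Consider subspaces $\mathcal L_t\subseteq V_t\times\mathbb R^r$ and random vectors $q_t\in[-1,1]^r$. Call the pair $(\mathcal L,q)$ *admissible* if, for every $t$:

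- $(d_t,q_t)\in\mathcal L_t$ for every outcome;
- for each $k\ge t$, $\mathcal L_t$ contains a vector $(e^k,\tilde q)$ with $\|\tilde q\|_\infty\le1$.

Write $q_{\cdot j}=(q_{tj})_t$.

LEMMA 7. *Let $0<\pi<1$. Draw $n\ge(Nr)^{C}\ln(2/\pi)$ independent outcomes $\omega^i$, where $C$ is a sufficiently large absolute constant. With probability at least $1-\pi$, for every admissible pair there are vectors $q_t^i$ such that*

$$(d_t(\omega^i),q^i_t)\in\mathcal L_t\ \ \forall i,t,\qquad \frac1n\sum_i\|q^i_{\cdot j}\|_2\le\mathbb E\|q_{\cdot j}\|_2+\frac1r\ \ \forall j .$$

PROOF. Describe an admissible pair by the orthogonal projectors onto the spaces $\mathcal L_t$ and the numbers $\mathbb E\|q_{\cdot j}\|_2\le\sqrt N$. This description has $N(N+r)^2+r$ entries. Choose $\eta>0$ so that

$$2\eta+2N(2\sqrt N+\sqrt r)\eta=1/r .$$

There is a family of $\exp((Nr)^{O(1)})$ admissible pairs whose descriptions come within Euclidean distance $\eta$ of every description. By Hoeffding's inequality and a union bound, with probability at least $1-\pi$ every member $(\hat{\mathcal L},\hat q)$ satisfies

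$$\frac1n\sum_i\|\hat q_{\cdot j}(\omega^i)\|_2\le\mathbb E\|\hat q_{\cdot j}\|_2+\eta\quad\forall j .$$

Given $(\mathcal L,q)$, choose a nearby member and project $(d_t(\omega^i),\hat q_t(\omega^i))$ onto $\mathcal L_t$. The point moves by at most $\eta_1=(2\sqrt N+\sqrt r)\eta$. The error in its first component lies in $V_t$ and has $\ell_1$ norm at most $\sqrt N\eta_1$. Remove this error using the vectors $(e^k,\tilde q)$.

The resulting $q_t^i$ differs from $\hat q_t(\omega^i)$ by at most $(1+\sqrt N)\eta_1$ in each entry. Thus $\|q^i_{\cdot j}\|_2\le\|\hat q_{\cdot j}(\omega^i)\|_2+2N\eta_1$, which suffices. $\square$

THEOREM 8. *For all $H,r\ge2$, some path-splitting set with $(NHr)^{O(1)}$ variables has factor $O((\kappa_H+1)\ln r)$ for $r$ constraints.*

PROOF. Fix an $H$-scheme whose costs are at most $\kappa=\kappa_H+1$.

*Step 1: Splitting the weights.* For given $(z,\omega)$, let

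$$R_t=\Big(1+\sum_{\tau\le t}\xi_\tau^2\Big)^{1/2},\qquad k_t=\lfloor\log_2R_t\rfloor .$$

Call $t$ a *record* if $t=0$ or $k_t>k_{t-1}$. Define the following quantities, each of which is zero in all other cases:

- $\alpha_t=2^{k_t+1}$ if $t$ is a record;
- $\beta_t=\xi_t$ if $t\ge1$ is a record;
- $\xi_{\tau t}=\xi_t$ if $t$ is not a record and $\tau$ is the last record before $t$.

All three are determined by $z_{\le t}$ and $\mathcal F_t$. They satisfy

$$\xi_t=\beta_t+\sum_{\tau<t}\xi_{\tau t},\qquad |\beta_t|\le\alpha_t,\qquad \|(\xi_{\tau t})_t\|_2\le\alpha_\tau,\qquad \sum_t\alpha_t\le4(1+\|\xi\|_2). \tag{6}$$

*Step 2: The set and its lifting.* Draw independent outcomes $\omega^1,\dots,\omega^n$. For each $l\le n$ and $0\le\tau<N$, form a bundle $g=(l,\tau)$ with starting stage $\tau$. To do so, draw $\omega^{g1},\dots,\omega^{gn}$ independently from the conditional distribution on the atom of $\mathcal F_\tau$ containing $\omega^l$, and put $d_t^{gi}=d_t(\omega^{gi})$ for $t>\tau$. The vectors $c^k$ of stage $t$ are $e^t$ and $d_t(\omega^1),\dots,d_t(\omega^n)$. Let $\Omega=51\kappa$.

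For $z\in S$, set

$$a_g=\alpha_\tau(z,\omega^l)/n,\qquad u_{git}=\xi_{\tau t}(z,\omega^{gi})/n .$$

For the vector $d_t(\omega^l)$, let $v^\pm$ be the positive and negative parts of $\beta_t(z,\omega^l)/n$. The norm constraints in (3) hold by (6), because $\alpha_\tau(z,\omega^{gi})=\alpha_\tau(z,\omega^l)$.

Let $\hat z(z)$ be the vector represented by these values. It is an average over $l$ of independent vectors with mean $\mathbb E\sum_t\xi_t(z)d_t$ and entries bounded by $(NH)^{O(1)}$. Take $n=(NHr)^{O(1)}$ large enough. By Hoeffding's inequality, with probability at least $3/4$, every $z\in S$ satisfies

$$\Big\|\hat z(z)-\mathbb E\sum_t\xi_t(z)d_t\Big\|_1\le1,\qquad \frac1n\sum_l\|\xi(z,\omega^l)\|_2\le\mathbb E\|\xi(z)\|_2+1 .$$

Apply Lemma 7 to each bundle, conditionally on its atom, with $\pi=1/(4nN)$ and with the increments up to stage $\tau$ set to zero. For a suitable polynomial $n$, its conclusion holds for all bundles with probability at least $3/4$. Fix a sample for which both events occur.

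For general $z\in\Gamma$, use twice the values assigned to $\bar z$, and split the remainder $z-2\hat z(\bar z)$ along the vectors $e^t$. The $t$th coordinate of this remainder depends only on $z_{\le t}$, because vectors of later stages vanish in that coordinate. By (4) and (6), the budget used is at most $35+16\operatorname{cost}(\bar z)\le\Omega$. We have thus defined a lifting.

*Step 3: Responses to the paths.* Let $L=L(1/r)$ and $\lambda=8L\Omega$. Consider any instance, padded with zero rows to have $r$ constraints. Let $x\in X_0(2\lambda\Gamma)$, with feasible policy $y(\cdot)$, and write $m=m(x)$ and $M=M(x)$. For $s\in2\Gamma$, define the decision and its slack by

$$p(s)=y(\lambda s),\qquad \sigma(s)=-(m+\lambda Ms+Bp(s))\ge0 .$$

Let $U_t$ be the space of recourse vectors supported on variables of stage at least $t$. Then $p(s)-p(0)\in U_t$ for $s\in V_t\cap2\Gamma$.

Let $h_j$ be the maximum of $\sigma_j$ over the finite set consisting of $0$, the unit vectors, and all tails $\sum_{t>\tau}d_t(\omega)$. Suppose that it is attained at $s^j$. The constant vector $\bar p=\frac1{2r}\sum_j(p(s^j)+p(-s^j))$ has slack

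$$\bar\sigma=-(m+B\bar p)\ge h/(2r).$$

With $\circ$ denoting the componentwise product, put

$$\mathcal L_t=\{(d,q)\in V_t\times\mathbb R^r:\ \lambda Md+B\Delta+h\circ q=0\text{ for some }\Delta\in U_t\}.$$

Taking $\Delta=p(e^k)-p(0)$ shows that $\mathcal L_t$ contains the vectors $(e^k,\tilde q)$ required for admissibility.

Fix a bundle $g=(l,\tau)$, condition on its atom, and let $s=\sum_{t>\tau}d_t$. For $t\ge\tau$, set

$$p_t=\mathbb E[p(s)\mid\mathcal F_t],\qquad \sigma_t=\mathbb E[\sigma(s)\mid\mathcal F_t].$$

The initial values $p^g=p_\tau$ and $\sigma^g=\sigma_\tau$ satisfy $p^g-p(0)\in U_{\tau+1}$ and $\sigma^g=-(m+Bp^g)$.

For $t>\tau$, the history $s_{\le t-1}$ is $\mathcal F_{t-1}$-measurable, so $p_t-p_{t-1}\in U_t$. Define $q_t$ by $h\circ q_t=\sigma_t-\sigma_{t-1}$, with $q_{tj}=0$ if $h_j=0$ or $t\le\tau$. Then $(\mathcal L,q)$ is admissible.

Apply Lemma 5 with $\delta=1/r$ to $(\sigma_{tj}/h_j)_t$ whenever $h_j>0$, and then apply Lemma 7. We obtain $\Delta_t^{gi}\in U_t$ and $q_t^{gi}$ with

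$$\lambda Md_t^{gi}+B\Delta_t^{gi}+h\circ q_t^{gi}=0,\qquad \frac{h_j}n\sum_i\|q^{gi}_{\cdot j}\|_2\le L\sigma_j^g+\frac{2Lh_j}r . \tag{7}$$

*Step 4: The affine rule.* Define

$$y=\frac{\bar p+p(0)}2+\frac1\lambda\sum_{k,\pm}v_k^\pm\big(p(\pm c^k)-p(0)\big)+\frac1\lambda\sum_g\Big[La_g\big(p^g-p(0)\big)+\frac1n\sum_{i,t}u_{git}\Delta_t^{gi}\Big].$$

Every auxiliary variable of stage $t$ has its coefficient in $U_t$, so the rule respects the stages. At any point of (3), its slack $-(m+Mz+By)$ equals

$$\begin{aligned}
&\frac{\bar\sigma}2+\Big(\frac12-\frac{\sum_{k,\pm}v_k^\pm+L\sum_ga_g}\lambda\Big)\sigma(0)+\frac1\lambda\sum_{k,\pm}v_k^\pm\sigma(\pm c^k)\\
&\qquad+\frac1\lambda\sum_g\Big[La_g\sigma^g+\frac1n\sum_{i,t}u_{git}\,h\circ q_t^{gi}\Big].
\end{aligned}$$

The first term is at least $h/(4r)$, and the second and third are nonnegative. By (7) and the Cauchy–Schwarz inequality, the last is at least $-2L\Omega h/(\lambda r)=-h/(4r)$. Thus $x\in X_{\rm EAARC}$, and the factor is $2\lambda=O(\kappa\ln r)$. $\square$

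Theorem 2 follows from Theorems 6 and 8.

## 5. Comparison with Arbitrary Decision Rules

We now turn the dual solution of Lemma 4 into a linear program of polynomial size on which a given space of decision rules performs poorly.

THEOREM 9. *There is an absolute constant $C$ with the following property. If a $K$-dimensional space $\Phi$ has factor $\rho$ for $(KN)^C$ constraints, then $\kappa_H\le C\rho\ln(KN)$ for all $H\ge(KN)^C$.*

PROOF. For a large absolute integer $C_1$, set

$$n=C_1N^9,\qquad J=128n^2KN^2,\qquad \delta=\frac1{5N^3J},\qquad H=\frac N\delta,\qquad \lambda=2L(\delta)+1 .$$

It suffices to treat this value of $H$. Take $\nu$ and $\theta$ from Lemma 4. For $z$ in the support of $\nu$ and a path $w=(w_1,\dots,w_N)$, define

$$\theta_t(z)=\mathbb E_\nu[\theta\mid z_{\le t}],\qquad T(z,w)=\sum_t\theta_t(z)'w_t .$$

The scheme with zero weights in (5) shows that $\mathbb E\,\theta'z\ge\kappa_H$. We also have $\mathbb E\,\theta'z\le N$, and $\xi_t$ depends on $z$ only through $z_{\le t}$. Hence (5) implies that every $H$-scheme satisfies

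$$\mathbb E\sum_t\xi_t\,\theta_t'd_t-\mathbb E\|\xi\|_2\le N. \tag{8}$$

*Step 1: A tail bound.* We claim that every martingale $d$ in $\Gamma$, independent of $z\sim\nu$, satisfies

$$\mathbb P(T(z,d)>\lambda)\le\delta. \tag{9}$$

Suppose that this event $A$ has probability $\pi>\delta$. Put $Y_t=\mathbb P(A\mid z_{\le t},\mathcal F_t)$ and $\xi_t=H(Y_t-Y_{t-1})$, with weight zero on histories of probability zero. This is an $H$-scheme.

The terms $\theta_t'd_t$ are martingale differences for the joint filtration of $z$ and $\omega$. Therefore

$$\mathbb E\sum_t\xi_t\,\theta_t'd_t=H\,\mathbb E[\mathbf 1_AT]\ge H\pi\lambda .$$

Lemma 5 gives $\mathbb E\|\xi\|_2\le2H\pi L(\delta)$. Now (8) yields $H\pi\le N$, contradicting $\pi>\delta$.

*Step 2: A sample.* Draw independent points $z^{ij}\sim\nu$ for $i\le n$ and $j\le J$. Define the nonnegative sublinear functions

$$F_i(w)=\max\{0,\max_jT(z^{ij},w)\},\qquad F=\frac1n\sum_iF_i .$$

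Let $\bar F(w)$ be the expectation of $F_1(w)$ over the sample.

On the box of paths with entries in $[-5N,5N]$, each $F_i$ is at most $5N^3$ and is $N^2$-Lipschitz in the maximum norm. Apply Hoeffding's inequality on an $N^{-2}$-net of this box, which has $\exp(O(N^2\ln N))$ points. With probability at least $3/4$,

$$F\le\bar F+3\quad\text{on the box}. \tag{10}$$

Next, let $\Psi\subseteq L_2(\nu)$ be spanned by $\Phi$ and by its products with the coordinates of $\theta_1,\dots,\theta_N$. This space does not depend on the sample, and its dimension is at most $2KN^2$. Let

$$\eta_i=\max\Big\{\Big|\frac1J\sum_j\psi(z^{ij})-\mathbb E_\nu\psi\Big|:\ \psi\in\Psi,\ \|\psi\|_{L_2(\nu)}\le1\Big\}.$$

Expanding in an orthonormal basis gives $\mathbb E\eta_i^2\le2KN^2/J=1/(64n^2)$. By Markov's inequality, with probability at least $3/4$,

$$\frac1n\sum_i\eta_i\le\frac1{2n}. \tag{11}$$

Fix a sample satisfying (10) and (11).

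*Step 3: A feasible instance.* By (9) and (10), every martingale in $\Gamma$ satisfies

$$\mathbb EF(d)\le\lambda+5N^3J\delta+3=\lambda+4 .$$

Apply this to the forecast martingale of any distribution $\mu$ on $S$. Because $F\ge0$, its revisions satisfy $\mathbb E_\mu F(w(s))\le2\lambda+8$.

Consider all maps on $S$ such that $w_t(s)\in V_t\cap2\Gamma$ depends only on $s_{\le t}$ and $\sum_tw_t(s)=s$. They form a compact convex set, and $F$ is convex. By the minimax theorem, one such map $\bar w$ satisfies $F(\bar w(s))\le2\lambda+8$ for every $s\in S$.

For $z\in\Gamma$, put

$$w_t(z)=2\bar w_t(\bar z)+(z_t-2\bar z_t)e^t .$$

These vectors sum to $z$ and have entries in $[-5N,5N]$. By (4) and sublinearity, $F(w(z))\le\gamma$, where $\gamma=4\lambda+17=O(\ln(KN))$.

Now form the instance with variables $w_t\in V_t$ of stage $t$, variables $y_i$ of stage $N$, and constraints

$$\sum_tw_t=z,\qquad \|w_t\|_\infty\le5N\rho,\qquad y_i\ge0,\qquad y_i\ge T(z^{ij},w),\qquad \frac1n\sum_iy_i\le\rho\gamma .$$

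The first-stage variable plays no role. The instance has $(KN)^{O(1)}$ linear constraints, and it is feasible on $\rho\Gamma$ by homogeneity. By hypothesis, it has a feasible policy $(w(z),y(z))$ on $\Gamma$ with all components in $\Phi$.

*Step 4: The bound.* For this policy, let $G(z)=T(z,w(z))$. Because $w_t$ depends only on $z_{\le t}$,

$$\mathbb E_\nu G=\mathbb E_\nu\,\theta'\sum_tw_t=\mathbb E_\nu\,\theta'z\ge\kappa_H .$$

The function $y_i-G$ belongs to $\Psi$ and is nonnegative at every $z^{ij}$. Its absolute value is at most $n\rho\gamma+5N^3\rho\le2n\rho\gamma$. Hence

$$\mathbb E_\nu(y_i-G)\ge-2n\rho\gamma\,\eta_i .$$

Averaging over $i$ and using (11) gives $\rho\gamma-\kappa_H\ge-\rho\gamma$. Thus $\kappa_H\le2\rho\gamma$. $\square$

Theorem 1 follows from Theorems 8 and 9.

## 6. Limits of Reparameterization

We use the following inequality of V. A. Markov (see Rivlin 1990). If a polynomial of degree at most $D$ has absolute value at most one on $[-1,1]$, then its $j$th coefficient has absolute value at most $D^j/j!$. Write $\chi_I(z)=\prod_{j\in I}z_j$.

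PROOF OF THEOREM 3. Fix an integer $k>\max\{1,3/\epsilon\}$. By Carathéodory's theorem, there is a distribution $\pi$ on at most $N^k$ sign vectors with $\mathbb E_\pi\chi_I=0$ for $1\le|I|<k$. Let

$$f(z)=\max\{0,\max_{c\in\operatorname{supp}\pi}c'z\}.$$

On $\sqrt NB_2$, the function $f$ is at most $N$ and is $\sqrt N$-Lipschitz. For $z$ in this ball and a uniform sign vector $g$, the sub-Gaussian maximal inequality gives $\mathbb Ef(g\circ z)\le\sqrt{2N\ln(N^k+1)}$.

Let $n=N^3$. Hoeffding's inequality on a $1$-net of the ball yields sign vectors $g^1,\dots,g^n$ such that

$$\frac1n\sum_if(g^i\circ z)\le\gamma:=\sqrt{2N\ln(N^k+1)}+3\sqrt N\qquad\forall z\in\sqrt NB_2 .$$

The instance has $x\in\mathbb R^N$ and the constraints

$$y_i\ge f(g^i\circ x\circ z),\qquad \frac1n\sum_iy_i\le\gamma .$$

These amount to at most $n(N^k+1)+1$ linear inequalities. Every sign vector $x$ belongs to $X_0(\Gamma)$. Thus, if $X_0(\Gamma)\subseteq\rho X_\Phi$, then for each such $x$ there are $y_{ix}\in\Phi$ with

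$$y_{ix}(z)\ge f(g^i\circ x\circ z),\qquad \frac1n\sum_iy_{ix}(z)\le\rho\gamma\qquad\forall z\in\{-1,1\}^N. \tag{12}$$

We derive the bound from (12) alone. Put $A=n\rho\gamma$, so that $0\le y_{ix}\le A$. With $x$ uniform, define

$$Y(z)=\frac1n\sum_i\mathbb E_x\,y_{ix}(g^i\circ x\circ z).$$

Then $f\le Y\le A$ on the sign vectors, and the uniform mean of $Y$ is at most $\rho\gamma$.

Expand $y_{ix}=\sum_l\alpha_{il}(x)\phi_l$ in an orthonormal basis of the restriction of $\Phi$ to the sign vectors. Then $\sum_l\alpha_{il}(x)^2\le A^2$, and the Fourier coefficients of $Y$ are

$$\widehat Y(I)=\frac1n\sum_i\chi_I(g^i)\sum_l\widehat\alpha_{il}(I)\widehat\phi_l(I).$$

Parseval's identity and the Cauchy–Schwarz inequality give $\sum_I|\widehat Y(I)|\le A\sqrt K$.

For $|t|\le1$, draw $c\sim\pi$ and, independently, signs $\zeta_1,\dots,\zeta_N$ that are independent with mean $t$. Set

$$\psi(t)=\mathbb E\,Y(c\circ\zeta)=\sum_I\widehat Y(I)\,(\mathbb E_\pi\chi_I)\,t^{|I|}.$$

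This polynomial satisfies $\max\{0,tN\}\le\psi(t)\le A$ and $\psi(0)\le\rho\gamma$. It has no terms of degrees $1,\dots,k-1$.

Let $D=k+\lceil\log_2K\rceil$. For $|t|\le1/2$, the terms of degree above $D$ contribute at most $A\sqrt K|t|^D\le A|2t|^k$ in absolute value. The remaining polynomial is therefore bounded by $2A$ on $[-1/2,1/2]$. By Markov's coefficient inequality, its $j$th coefficient is at most $2A(2D)^j/j!$ in absolute value. For $0\le2Dt\le1$, it follows that

$$tN\le\psi(t)\le\rho\gamma+3A(2Dt)^k .$$

Choose $t=n^{-1/k}/(2D)$. Then $\rho\ge N^{1-3/k}/(8D\gamma)$, which implies the theorem. $\square$

In particular, a constant factor on this instance requires $\exp(\Omega(N^{1/2-\epsilon}))$ auxiliary variables, whatever the form of $\Lambda$. The same argument shows that, for a given set, the best factor can depend strongly on the number of stages.

EXAMPLE 2. Let $\Gamma$ be the $\ell_1$ ball in $\mathbb R^{2N}$. Splitting gives an exact EAARC with $4N$ auxiliary variables for all two-stage instances, by Theorem 1 of Chen and Zhang.

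By the theorem of Kashin (1977), some $N$-dimensional central section of $\Gamma$ is within an absolute factor $C$ of a Euclidean ball. Choose linear coordinates in which this section is $\Gamma_1=\{z\in\Gamma:z_{\le N}=0\}$ and

$$\sqrt NB_2\subseteq\Gamma_1\subseteq C\sqrt NB_2 .$$

For each sign vector $x$, now regarded as data, consider the three-stage instance with $s$ of stage $N$, $y$ of stage $2N$, and constraints

$$s\in\rho\Gamma,\qquad s_{\le N}=z_{\le N},\qquad y_i\ge f\big(g^i\circ x\circ(z-s)_{>N}\big),\qquad \frac1n\sum_iy_i\le2C\rho\gamma .$$

It has a linear description of polynomial size. It is feasible on $\rho\Gamma$, because $z-s\in2\rho\Gamma_1$.

Suppose that a $K$-dimensional space $\Phi$ contains feasible policies on $\Gamma$ for all these instances. On $\Gamma_1$, the decision $s$ is a constant in $\rho\Gamma_1$. By sublinearity, the functions $y_i+f(g^i\circ x\circ s_{>N})$ satisfy (12) with $3C\rho$ in place of $\rho$. They lie in a space of dimension at most $K+1$. Hence $\rho=\Omega(N^{1/2-\epsilon}/\ln(2K))$. One intermediate observation has raised the best factor at polynomial dimension from one to nearly $\sqrt N$.

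## 7. Conclusion

For multistage uncertain linear programs with fixed recourse and a symmetric convex uncertainty set, the splitting constant determines the best worst-case guarantee of a lifting, up to logarithms in the factor and polynomials in the size. Within this accuracy, second-order conic counterparts do as well as arbitrary basis functions chosen from the uncertainty set. At polynomial size, the worst factor over all such sets has exponent $1/2$ in $N$, for two stages and for many.

Our polynomials have large degree, and the logarithmic loss leaves open exactly which sets admit a constant factor. The main remaining question is algorithmic: for which explicitly described uncertainty sets can a nearly optimal path-splitting set, and its lifting, be computed in polynomial time?

## References

Barvinok, A. 2014. Thrifty approximations of convex bodies by polytopes. *Internat. Math. Res. Notices* **2014**(16) 4341–4356.

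Ben-Ameur, W., A. Ouorou, G. Wang, M. Żotkiewicz. 2018. Multipolar robust optimization. *EURO J. Comput. Optim.* **6** 395–434.

Ben-Tal, A., O. El Housni, V. Goyal. 2020. A tractable approach for designing piecewise affine policies in two-stage adjustable robust optimization. *Math. Programming* **182** 57–102.

Ben-Tal, A., A. Goryashko, E. Guslitzer, A. Nemirovski. 2004. Adjustable robust solutions of uncertain linear programs. *Math. Programming* **99** 351–376.

Bertsimas, D., V. Goyal. 2012. On the power and limitations of affine policies in two-stage adaptive optimization. *Math. Programming* **134** 491–531.

Bertsimas, D., V. Goyal, X. A. Sun. 2011. A geometric characterization of the power of finite adaptability in multistage stochastic and adaptive optimization. *Math. Oper. Res.* **36**(1) 24–54.

Bertsimas, D., D. A. Iancu, P. A. Parrilo. 2011. A hierarchy of near-optimal policies for multistage adaptive optimization. *IEEE Trans. Automatic Control* **56**(12) 2809–2824.

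Brown, D. B., J. E. Smith, P. Sun. 2010. Information relaxations and duality in stochastic dynamic programs. *Oper. Res.* **58**(4) 785–801.

Chen, X., Y. Zhang. 2009. Uncertain linear programs: Extended affinely adjustable robust counterparts. *Oper. Res.* **57**(6) 1469–1482.

Davis, B. 1970. On the integrability of the martingale square function. *Israel J. Math.* **8** 187–190.

Georghiou, A., W. Wiesemann, D. Kuhn. 2015. Generalized decision rule approximations for stochastic programming via liftings. *Math. Programming* **152** 301–338.

Heath, D. C., P. L. Jackson. 1994. Modeling the evolution of demand forecasts with application to safety stock analysis in production/distribution systems. *IIE Trans.* **26**(3) 17–30.

Herz, C. 1974. Bounded mean oscillation and regulated martingales. *Trans. Amer. Math. Soc.* **193** 199–215.

John, F. 1948. Extremum problems with inequalities as subsidiary conditions. *Studies and Essays Presented to R. Courant*. Interscience, New York, 187–204.

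Kashin, B. S. 1977. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* **41** 334–351.

Lai, T. L., C. Z. Wei. 1982. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* **10** 154–166.

Pelleriti, N., S. Pokutta. 2026. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

Rivlin, T. J. 1990. *Chebyshev Polynomials*, 2nd ed. Wiley, New York.

Sherstov, A. A. 2011. The pattern matrix method. *SIAM J. Comput.* **40**(6) 1969–2000.

Sion, M. 1958. On general minimax theorems. *Pacific J. Math.* **8** 171–176.

Thomä, S., M. Schiffer, W. Wiesemann. 2024. A note on piecewise affine decision rules for robust, stochastic, and data-driven optimization. arXiv:2409.10295.

Thomä, S., G. Walther, M. Schiffer. 2023. Designing tractable piecewise affine policies for multi-stage adjustable robust optimization. arXiv:2207.00403.
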